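\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate,parskip}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calP}{\mathcal P}
\newcommand{\calW}{\mathcal W}
\newcommand{\neff}{n_{\rm eff}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title[The effective sample size with multiway dependence]{The Effective Sample Size for Instrumental Variable Inference with Multiway Dependence}
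\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Debiased GMM estimators for non-degenerate multiway clustered data converge at rate $n^{-1/2}$, where $n$ is the smallest number of clusters. We study how far this rate can be improved in the partially linear instrumental variable model with bounded treatment and errors, a control function in a given $p$-dimensional space, and exogeneity only within each cell. For each data generating process with a relevant instrument and regular controls, we give a variational formula for a number $\neff$ and prove that every confidence set valid over the whole model has diameter at least of order $\neff^{-1/2}$ at that process. For fixed $p$, instruments tailored to the process attain this bound up to a constant, without cross-fitting. Under overlap and approximation conditions, one data-driven procedure with a single sample split attains it up to a factor $\sqrt{\log n}$, with $p$ allowed to grow. The order of $\neff$ lies between $n$ and $n^2$, whatever the number of clustering dimensions. In a probit design with a Gaussian error-component instrument, $\neff\asymp n$ if the latent first-stage $R^2$ is at most the intra-cluster correlation of the instrument. Otherwise $\neff\asymp n^{2-\lambda}/(\log n)^{1+\lambda/2}$ for an explicit $\lambda\in(0,1)$, although every fixed non-constant function of the instrument gives a non-degenerate score.
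\end{abstract}

\maketitle

\section{Introduction}

Inference with multiway clustered data usually treats a sample as worth as many observations as it has clusters in its shortest dimension. With $n$ denoting that number, $\sqrt n$-asymptotic normality was proved for GMM by \citet{DDG18}, for cross-fitted debiased machine learning by \citet{CKMS22}, and for debiased GMM without cross-fitting by \citet{CC26}. The last paper allows any number $K$ of clustering dimensions, over-identification and optimal weighting. It calls $n$ the effective sample size, and illustrates its theory on a partially linear instrumental variable (IV) model defined by a conditional moment restriction. Its non-degeneracy condition makes $n^{-1/2}$ the exact order of the error for each fixed set of moments.

A conditional restriction, however, supplies infinitely many moments, and each cluster contains many cells. A rapidly oscillating function of the instrument can nearly average out within every cluster and still be correlated with the treatment. Every fixed set of moments may then be non-degenerate while the best available asymptotic variance is zero. This leaves open how much information the sample contains. Removing cluster fixed effects does not settle the question, since it can destroy consistency when the error is exogenous only with respect to the instruments of its own cell; see \citet{PA94} and \citet{MSJ25}.

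We answer the question for the IV model with bounded treatment and errors and a series specification of the controls. For an instrument $w$ orthogonal to the controls, let $J(w)$ be its moment with the treatment and $s(w)$ the usual first-order multiway standard deviation of its sample moment. The answer at a data generating process $P$ is
\begin{equation}\label{eq:intro}
\neff(P)^{-1/2}=\inf_w\frac{s(w)+\|w\|_\infty/n}{|J(w)|}.
\end{equation}
The second term in the numerator accounts for types of cluster too rare to have been sampled. Call a confidence set honest if it has its nominal coverage throughout the model. Under relevance and a regularity condition on the controls, we prove the following finite-sample results. No honest set is shorter at $P$ than a multiple of \eqref{eq:intro}. With a fixed number of controls, an honest full-sample set whose instruments are tailored to $P$ has this length. Under overlap and approximation conditions, the instruments can be learned on a separate block of the array, at the cost of a factor $\sqrt{\log n}$ and with a growing number of controls. In particular, the rate $n^{-1/2}$ can sometimes be improved to $n^{-1}$, but never further, even when there are $n^K$ cells with $K\ge3$.

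Intermediate rates arise in a familiar design. Take a Gaussian error-component instrument, as in the simulations of \citet{CC26}, bounded errors, and a binary treatment with a probit first stage. We find the exact order of $\neff$, including its logarithmic factor. The rate $n^{-1/2}$ is optimal if and only if the latent first-stage $R^2$ does not exceed the intra-cluster correlation of the instrument. Above this threshold it is suboptimal by a power of $n$.

The closest work on rates faster than $n^{-1/2}$ concerns a given statistic whose cluster-level projections vanish or are small. This includes \citet{Menzel21}, \citet{DDG25}, \citet{HL26} and \citet{HLSW26}, who study inference across such regimes. Our question is the best precision over all procedures, and in our main example the gain occurs although the process is fixed and each fixed score is non-degenerate. For i.i.d.\ data, optimal instruments improve only the constant in the variance under standard conditions \citep{Chamberlain87}. Infinitely many moments with a compact covariance operator are treated by \citet{CF00}. To our knowledge, neither the characterisation \eqref{eq:intro} nor the probit threshold has been published.

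Several of our tools are borrowed. Judging an honest set by its length at each point of a model follows \citet{CLX13}, and the duality behind the lower bound is in the tradition of \citet{DL91}. Formula \eqref{eq:intro} resembles the bias--variance criterion of \citet{AK21} for misspecified moments, although our model is correctly specified. Rare contamination goes back to \citet{BS56}. The step specific to arrays is the following. Reweighting the clusters in all $K$ dimensions moves the parameter but violates the moment restriction. For optimal weights the whole violation, including the interactions between dimensions, has $L_1$ norm $O(1/n)$, so one rare type of cluster can cancel it exactly.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} contains the lower bound, the two upper bounds and the examples. Section~\ref{sec:ineq} states the inequality on which coverage rests, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

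\section{Setup and Notation}\label{sec:setup}

Fix $K\ge2$ and sizes $N_1,\dots,N_K\ge2$, and put $N=\prod_kN_k$ and $n=\min_kN_k$. We observe the cells $\bm i=(i_1,\dots,i_K)$, $i_k\le N_k$, of an infinite array of random vectors $W_{\bm i}=(Y_{\bm i},D_{\bm i},X_{\bm i},Z_{\bm i})$ with the following two properties.
\begin{enumerate}
\item[(SE)] Permuting the labels separately in each dimension leaves the law of the array unchanged.
\item[(D)] Two sets of cells that share no label in any dimension are independent.
\end{enumerate}
By the Aldous--Hoover--Kallenberg representation \citep[Chapter~7]{Kallenberg05}, we may take $W_{\bm i}$ to be a fixed Borel function of $\{\xi_{\bm i\odot\bm e}:\bm e\in\{0,1\}^K\setminus\{\bm0\}\}$, where the latent variables $\xi_{\bm j}$ are i.i.d.\ and $\odot$ is the coordinatewise product. We omit $\bm i$ for a generic cell. Let $A_k$ be the latent variable of its cluster in dimension $k$, which corresponds to the unit vector $\bm e=\bm e_k$. Let $\bm A$ collect all its latent variables except the cell-specific one, which corresponds to $\bm e=(1,\dots,1)$.

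Write $S=(X,Z)$, and let $\calG$ be a given linear space of bounded functions of $X$, of dimension $p\ge1$. The space may depend on the sample sizes. The model $\calP$ consists of all triples $(Q,\theta,g)$ with $\theta\in\R$ and $g\in\calG$ such that the law $Q$ satisfies (SE), (D) and
\begin{equation}\label{eq:model}
Y=\theta D+g(X)+U,\qquad \E_Q[U\mid S]=0,\qquad |D|\le1,\qquad |U|\le2 .
\end{equation}
The numerical bounds are normalisations; what matters is that some bounds are known. No non-degeneracy is imposed, and the error of one cell may be correlated with the instruments of any cell in the same cluster. Fix $\alpha\in(0,1/2)$. A confidence set $\calC\subset\R$ is \emph{honest} if $Q(\theta\in\calC)\ge1-\alpha$ for all $(Q,\theta,g)\in\calP$.

\subsection*{Notation.}
Expectations and the norms $\|\cdot\|_r$, $r<\infty$, refer to the law under discussion, usually $P$, and $\|\cdot\|_\infty$ is the supremum norm. The average over the observed cells is $\E_N$, and $\|f\|_N^2=\E_Nf^2$. The population and sample least squares projections on $\calG$ are $\Pi$ and $\hat\Pi$. For another space $\mathcal H$, the population projection is $\Pi_{\mathcal H}$. Let $\bar f_{k,i}$ be the average of $f$ over the cells with $i_k=i$, and define
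\[
\hat V(f)=\sum_{k=1}^K\frac1{N_k^2}\sum_{i=1}^{N_k}\bar f_{k,i}^{\,2}.
\]
Then $n\hat V$ is the positive semi-definite variance estimator of \citet{DDG18} and \citet{CC26}. We call a finite-dimensional space $\mathcal H$ of bounded functions \emph{$\Lambda$-regular} if, for all bounded $f$ and all $h\in\mathcal H$,
\begin{equation}\label{eq:regular}
\|\Pi_{\mathcal H}f\|_\infty\le\Lambda\|f\|_\infty,\qquad
\|h\|_\infty\le\Lambda\sqrt{\dim\mathcal H}\,\|h\|_2 .
\end{equation}

\section{The Effective Sample Size}\label{sec:main}

Fix $(P,\theta,g)\in\calP$ and let $d(S)=\E[D\mid S]-\Pi D$ be the first stage net of the controls. For a bounded function $w$ of $S$, set
\[
J(w)=\E[wd],\qquad T_kw=\E[Uw(S)\mid A_k],\qquad
s^2(w)=\sum_{k=1}^K\frac{\|T_kw\|_2^2}{N_k}.
\]
The number $\|T_kw\|_2^2$ is the covariance of $Uw(S)$ between two cells that share only their $k$-th label, so it does not depend on the latent representation. Let $\calW$ be the set of bounded $w$ with $\Pi w=0$, and define
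\begin{equation}\label{eq:delta}
\delta_N(P)=\inf_{w\in\calW:\,J(w)\ne0}\frac{s(w)+\|w\|_\infty/n}{|J(w)|},
\qquad \neff(P)=\delta_N(P)^{-2}.
\end{equation}
For a fixed $w\in\calW$, the ratio $s(w)/|J(w)|$ is the standard error that Theorem~1 of \citet{CC26} assigns to the debiased IV estimator with that instrument. Optimal weighting minimises this ratio over the span of finitely many instruments.

\subsection{A lower bound for honest confidence sets}

\begin{assumption}\label{as:1}
$(P,\theta,g)\in\calP$ and, for some $\Lambda\ge1$,
\begin{enumerate}[(i)]
\item $|U|\le1$;
\item $\|d\|_2\ge1/\Lambda$;
\item $\calG$ is $\Lambda$-regular under $P$.
\end{enumerate}
\end{assumption}

Condition (i) keeps $P$ away from the boundary of the model, and (ii) is instrument relevance. Condition (iii) holds, for some $\Lambda$, for any fixed space with a non-singular Gram matrix. It holds uniformly in $p$ for step functions on partitions into sets of comparable probability. These conditions concern only the process at which length is evaluated. Coverage is always required on all of $\calP$.

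\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{as:1},
\begin{equation}\label{eq:range}
1/n\le\delta_N(P)\le3\Lambda^3/\sqrt n .
\end{equation}
There is $c>0$, depending only on $K$ and $\Lambda$, with the following property. For every $\gamma\in(0,1)$ there is $(Q,\theta_1,g_1)\in\calP$ such that $\theta_1=\theta+c\gamma\delta_N(P)$ and the laws of the observed array under $P$ and $Q$ are within $\gamma$ in total variation. Consequently, every honest confidence set satisfies
\[
P\bigl(\diam\calC\ge c\gamma\,\delta_N(P)\bigr)\ge1-2\alpha-\gamma .
\]
\end{theorem}

See Section~\ref{pf:lower} for the proof. It uses only the first inequality in \eqref{eq:regular}. The theorem therefore also holds when $\calG$ contains all bounded functions of $X$, with $\Pi=\E[\,\cdot\mid X]$.

\begin{remark}[The number of cells]
If the cells are i.i.d.\ under $P$, then $s\equiv0$ and $\neff\asymp n^2$. This is the order of $N$ in a balanced two-way array. If $K\ge3$, or if $K=2$ and $N_2/N_1\to\infty$, it is of smaller order than $N$. In those cases an interval that shrinks at rate $N^{-1/2}$ on i.i.d.\ cells cannot be honest.
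\hfill$\lozenge$\end{remark}

\subsection{Attaining the bound without cross-fitting}

We invert a test of the type of \citet{AR49}, based on the partialling-out score. For a candidate value $\vartheta$, let $\hat U_\vartheta=(1-\hat\Pi)(Y-\vartheta D)$. Let $\calD$ be a list of $M$ non-random instruments with $\|w\|_\infty\le1$, and put
\[
t=\log(10M/\alpha),\qquad c_K=20\sqrt K\,4^K,\qquad
\omega(w)=\|\hat\Pi w\|_N+\sqrt{2Kt/n}.
\]
Given a function $a(\vartheta)\ge0$, which serves as a bound on the error in fitting the controls, let $\calC(\calD,a)$ be the set of $\vartheta$ such that
\begin{equation}\label{eq:CS}
\bigl|\E_N[w\hat U_\vartheta]\bigr|\le\sqrt{2t\,\hat V(w\hat U_\vartheta)}+\frac{2c_Kt}{n}+a(\vartheta)\,\omega(w)
\quad\text{for all }w\in\calD .
\end{equation}

\begin{theorem}[Full-sample upper bound]\label{thm:upper}
Let $\calC=\calC(\calD,a)$ with $a\equiv\sqrt{8p/(\alpha n)}$. Then $\calC$ is honest. Suppose further that Assumption~\ref{as:1} holds and $\gamma\in(0,1)$. There is $C$, depending only on $(K,\Lambda,\alpha,\gamma)$, such that the following hold when $n\ge Cp^2$.
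\begin{enumerate}[(i)]
\item For each $w\in\calD$ with $|J(w)|\ge C\sqrt{(t+p)/n}$, with $P$-probability at least $1-\gamma$,
\[
\diam\calC\le\frac{C}{|J(w)|}\Bigl\{\sqrt t\,s(w)+\frac{t+p}{n}+\sqrt{\frac pn}\,\|\Pi w\|_2\Bigr\}.
\]
\item There is a list $\calD$ of two instruments, depending on $P$ and the sample sizes, for which $P\bigl(\diam\calC\le Cp\,\delta_N(P)\bigr)\ge1-\gamma$.
\end{enumerate}
\end{theorem}

See Section~\ref{pf:upper} for the proof. For fixed $p$, Theorems~\ref{thm:lower} and \ref{thm:upper}(ii) show that $\delta_N(P)$ is the exact order of the shortest honest confidence set at every $P$ satisfying Assumption~\ref{as:1}. By part (i), searching over polynomially many candidate instruments costs at most a factor $\log n$.

\subsection{Learning the instrument}

A good instrument need not belong to any short list chosen in advance. We now learn one from a linear space $\calB\supset\calG$ of bounded functions of $S$, of dimension $q$. The training block consists of the cells with $i_k\le N_k/2$ for all $k$, and the testing block of those with $i_k>N_k/2$ for all $k$. The two are independent by (D). Write $\E'$, $\hat V'$ and $\Pi'$ for $\E_N$, $\hat V$ and $\hat\Pi$ computed on the training block, and let
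\[
\calB'=\{w\in\calB:\ \|w\|_\infty\le1,\ \E'[wh]=0\text{ for all }h\in\calG\}.
\]
The procedure has three steps. Ties are broken measurably, and a ratio with zero denominator is set to zero.
\begin{enumerate}
\item Let $w_0$ maximise $\E'[wD]$ over $\calB'$. Put $\tilde\theta=\E'[w_0Y]/\E'[w_0D]$ and $\tilde U=(1-\Pi')(Y-\tilde\theta D)$.
\item Let $w_1$ maximise $\E'[wD]/\{\hat V'(w\tilde U)^{1/2}+1/n\}$ over $\calB'$.
\item Treat the testing block, with its own sizes, as the sample. Report $\calC^*=\calC(\{w_0,w_1\},a)$, where
\begin{equation}\label{eq:radius}
a(\vartheta)=2\bigl\|(\hat\Pi-\Pi')(Y-\vartheta D)\bigr\|_N+2\sqrt{\frac{2Kt}{n}}
+\frac{2c_Kt}{n}\sup_{0\ne h\in\calG}\frac{\|h\|_\infty}{\|h\|_N}.
\end{equation}
In this formula the supremum is $+\infty$ if $\|h\|_N=0$ for some $h\ne0$.
\end{enumerate}

\begin{assumption}\label{as:2}
Under $P$, the following hold.
\begin{enumerate}[(i)]
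\item The conditional law of $S$ given $\bm A$ has a density bounded by $\Lambda$ with respect to the law of $S$.
\item $\calB$ is $\Lambda$-regular and $q\max\{p,\log^2n\}\le n$.
\item Whenever $\|w\|_\infty\le1$, both $|J(w-\Pi_\calB w)|$ and $\max_k\|T_k(w-\Pi_\calB w)\|_2$ are at most $\Lambda/\sqrt n$.
\end{enumerate}
\end{assumption}

Condition (i) says that the distributions of $S$ in different clusters overlap. Condition (iii) holds if $\Pi_\calB$ approximates $d$, and the functions of $S$ that represent the maps $w\mapsto T_kw$, to within $\Lambda/\sqrt n$ in $L_1$.

\begin{theorem}[Adaptive upper bound]\label{thm:adapt}
The set $\calC^*$ is honest. Suppose Assumptions~\ref{as:1} and \ref{as:2} hold and $\gamma\in(0,1)$. There is $C$, depending only on $(K,\Lambda,\alpha,\gamma)$, such that for $n\ge C$,
\[
P\bigl(\diam\calC^*\le C\sqrt{\log n}\;\delta_N(P)\bigr)\ge1-\gamma .
\]
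\end{theorem}

See Section~\ref{pf:adapt} for the proof. The constant is free of $p$ and $q$, and the procedure uses neither $\Lambda$ nor $\delta_N(P)$.

\subsection{Evaluation of the bound: two examples}

The first example shows the mechanism.

\begin{example}[A jump in the first stage]\label{ex:jump}
Let $X$ be constant and $\calG$ the constants. Let the $Z_{\bm i}$ be i.i.d.\ uniform on $[0,1]$ and independent of the cluster-level latent variables. Suppose that $U_{\bm i}=\sum_ku_{k,i_k}(Z_{\bm i})+\varepsilon_{\bm i}$ and $|U|\le1$. Here the $u_{k,i}$ are i.i.d.\ mean-zero random $1$-Lipschitz functions, and the $\varepsilon_{\bm i}$ are i.i.d.\ with mean zero given $Z_{\bm i}$ and the cluster-level variables. Suppose that $\E[D\mid Z=z]$ has bounded variation and jumps at some $z_0\in(0,1)$.

For small $b$, the instrument $w=1_{(z_0,z_0+b]}-1_{(z_0-b,z_0]}$ has $|J(w)|\asymp b$ and $|T_kw|\le b^2$. Hence $\delta_N(P)\lesssim b/\sqrt n+1/(nb)$, and $b=n^{-1/4}$ gives $\neff\gtrsim n^{3/2}$. For large $n$, Assumption~\ref{as:2} holds with step functions on $\lceil\sqrt n\rceil$ equal bins. So $\calC^*$ has diameter $O_P(n^{-3/4}\sqrt{\log n})$ without knowledge of $z_0$.

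Suppose instead that $N_1=n$ and $u_{1,i}=\pm cd$ with random signs, as with cluster-specific slopes. Then $|T_1w|=c|J(w)|$ and $\neff\asymp n$. A gain thus requires that the cluster effects cannot imitate the first stage.
\hfill$\lozenge$\end{example}

\begin{example}[A probit first stage]\label{ex:probit}
Fix $\rho\in(0,1/K)$ and $r\in(0,1)$, and let
\[
Z_{\bm i}=\sum_{k=1}^K\zeta_{k,i_k}+\varepsilon_{\bm i},\qquad
D_{\bm i}=1\bigl\{\sqrt r\,Z_{\bm i}+\sqrt{1-r}\,V_{\bm i}>0\bigr\},
\]
where the $\zeta_{k,i}\sim N(0,\rho)$ and $\varepsilon_{\bm i}\sim N(0,1-K\rho)$ are independent. The arrays $(U,V)$ and $X$ satisfy (SE) and (D), and are independent of each other and of these shocks. Assume that $V\sim N(0,1)$, $\E U=0$, $|U|\le1$, and $\sigma_k^2=\Var(\E[U\mid A_k])>0$ for all $k$. The dependence between $U$ and $V$ is arbitrary, so $D$ may be endogenous. The space $\calG$ is fixed, contains the constants and has a non-singular Gram matrix. Assumption~\ref{as:1} then holds for some $\Lambda$.
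\hfill$\lozenge$\end{example}

Here $\rho$ is the intra-cluster correlation of the instrument and $r$ is the latent first-stage $R^2$. The map $w(Z)\mapsto\E[w(Z)\mid\zeta_k]$ multiplies the $j$-th Hermite coefficient by $\rho^{j/2}$, so it is injective. The non-degeneracy condition in Theorem~1(ii) of \citet{CC26} therefore holds for every finite, linearly independent family of centred square-integrable functions of $Z$.

\begin{theorem}[Threshold in the probit design]\label{thm:probit}
In Example~\ref{ex:probit}, as $n\to\infty$,
\[
\neff(P)\asymp
\begin{cases}
n, & r\le\rho,\\[2pt]
n^{2-\lambda}/(\log n)^{1+\lambda/2}, & r>\rho,
\end{cases}
\]
where, for $r>\rho$,
\[
\lambda=\frac{\artanh\bigl((1-r)/\sqrt{1-\rho^2}\bigr)}{\artanh\bigl((1-\rho)/\sqrt{1-\rho^2}\bigr)}\in(0,1).
\]
Moreover, there is a list $\calD$, depending only on $n$, for which the full-sample set of Theorem~\ref{thm:upper} has diameter $O_P(\delta_N(P)\log n)$ in every such design.
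\end{theorem}

See Section~\ref{pf:probit} for the proof. As $r$ increases from $\rho$ to $1$, the exponent $2-\lambda$ takes every value in $(1,2)$. The instrument shock in the simulations of \citet{CC26} has $K=2$ and $\rho=1/3$. With this instrument and a probit first stage with $r=2/3$, the exponent is about $1.58$. With $\rho=0.05$ and $r=0.3$ it is about $1.53$.

\section{A Self-Normalised Inequality under Separate Exchangeability}\label{sec:ineq}

The best instruments are nearly degenerate, so a normal approximation is not a safe basis for coverage. We use the following inequality instead.

\begin{theorem}[Self-normalised inequality]\label{thm:bern}
Suppose the array satisfies (SE) and (D), $\E f(W)=0$ and $|f|\le1$. For every $t\ge2$, with probability at least $1-5e^{-t}$,
\[
|\E_Nf|\le\sqrt{2t\,\hat V(f)}+c_Kt/n .
\]
\end{theorem}

See Section~\ref{pf:bern} for the proof. The result adapts to arrays the empirical Bernstein inequality of \citet{MP09}; for $U$-statistics, see \citet{Arcones95} and \citet{PAR10}. We have not tried to make $c_K$ small. What we need is that all higher-order Hoeffding components fit into a term of order $1/n$, the same order as the effect of an unsampled type of cluster. This is why only first-order projections appear in \eqref{eq:delta}.

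\section{Conclusion}\label{sec:conclusion}

In the bounded IV model \eqref{eq:model}, the number of clusters is only the smallest possible order of the effective sample size. At a given process with finitely many controls, the order is given by \eqref{eq:delta}. It depends on how closely the cluster effects can imitate the first stage, and it never exceeds $n^2$. Our upper bounds need a known bound on the errors and a control function in $\calG$, and their constants are too large for direct use in small samples. We do not know whether the factor $\sqrt{\log n}$ or the sample split in Theorem~\ref{thm:adapt} can be removed.

\appendix
\section{Appendix}

Constants $c,C>0$ may change from line to line. They depend only on the quantities named in the statement being proved, or on the fixed design in Section~\ref{pf:probit}. In Sections~\ref{pf:upper} and \ref{pf:adapt}, ``with high probability'' means outside an event whose probability is a sufficiently small multiple of $\gamma$. The number of such events is bounded in terms of $K$.

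\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
Write $\delta=\delta_N(P)$ and relabel the dimensions so that $N_1=n$. For $w\in\calW$ we have $|J(w)|=|\E[wD]|\le\|w\|_\infty$, so $\delta\ge1/n$. The choice $w=d$ has $J(d)=\|d\|_2^2$, $\|d\|_\infty\le1+\Lambda$ and, by Lemma~\ref{lem:moments}(i), $s(d)\le\|d\|_2/\sqrt n$. This proves \eqref{eq:range}.

\textbf{Step 1} (duality). For a square-integrable function $\phi$ of $A_k$, put $T_k^*\phi=\E[U\phi(A_k)\mid S]$. Consider the convex subset of $L_1$
\[
\mathcal K=\Bigl\{\sum_kT_k^*\phi_k+\ell+h:\ \sum_kN_k\|\phi_k\|_2^2\le1,\ \|\ell\|_1\le\frac1n,\ h\in\calG\Bigr\},
\]
where $\ell$ is a function of $S$. Suppose $\delta d$ is not in its closure. The Hahn--Banach theorem then gives a bounded $w(S)$ with $\delta J(w)>\sup_{f\in\mathcal K}\E[wf]$. We take a version of $w$ whose supremum norm equals its essential supremum norm. The right side is finite, so $\Pi w=0$, and it then equals $s(w)+\|w\|_\infty/n$. This contradicts \eqref{eq:delta}. Hence
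\[
\delta d=\sum_kT_k^*\phi_k+\ell+h,\qquad
\sum_kN_k\|\phi_k\|_2^2\le1,\quad\|\ell\|_1\le2/n,\quad h\in\calG .
\]

\textbf{Step 2} (truncation). Let $\bar\phi_k$ be $\phi_k1\{|\phi_k|\le1\}$ minus its mean, and put $\mu=\sum_kT_k^*\bar\phi_k$. The variables $\bar\phi_k(A_k)$ are independent and centred, with $|\bar\phi_k|\le2$ and $\sum_k\|\bar\phi_k\|_2^2\le1/n$. Thus $\|\mu\|_\infty\le2K$ and $\|\mu\|_2\le n^{-1/2}$. Since $T_k^*$ annihilates constants,
\[
\|T_k^*(\phi_k-\bar\phi_k)\|_1\le\E\bigl[|\phi_k|1\{|\phi_k|>1\}\bigr]\le\|\phi_k\|_2^2 .
\]
So the bounded function $\delta d-\mu-h$ has $L_1$ norm at most $3/n$. The projection $\Pi$ is self-adjoint, so \eqref{eq:regular} implies $\|\Pi f\|_1\le\Lambda\|f\|_1$. Applying $1-\Pi$ and using $\Pi d=0$, we obtain
\begin{equation}\label{eq:defect}
\|\delta d-\mu+\Pi\mu\|_1\le3(1+\Lambda)/n .
\end{equation}

\textbf{Step 3} (reweighting the clusters). Put $H=\delta(D-\Pi D)+\Pi\mu$. By \eqref{eq:range}, $|H|\le C$ and $\|H\|_2\le C/\sqrt n$. Let $\epsilon\in(0,1/2]$ be so small that $\epsilon|H|\le1$, and set
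\[
\theta_1=\theta+\epsilon\delta,\qquad g_1=g-\epsilon\delta\,\Pi D+\epsilon\,\Pi\mu\in\calG .
\]
The residual at $(\theta_1,g_1)$ is $U_1=Y-\theta_1D-g_1(X)=U-\epsilon H$, and $|U_1|\le2$.

Define $Q_0$ by drawing the latent variable of each cluster in dimension $k$, independently, from the density $1+\epsilon\bar\phi_k$ relative to its original law. Everything else in the representation is unchanged. The latent variables of one cell then have density $L=\prod_k(1+\epsilon\bar\phi_k(A_k))$. Write $L=1+\epsilon\sum_k\bar\phi_k+L_2$ and $x=\epsilon^2/n$. The products in the expansion of $L$ are orthogonal, so
\[
\|L-1\|_2^2\le e^x-1\le2x,\qquad\|L_2\|_2^2\le e^x-1-x\le x^2 .
\]
The violation of the moment restriction under $Q_0$ is described by
\[
b(S)=\E[LU_1\mid S]=-\epsilon(\delta d-\mu+\Pi\mu)+\E[L_2U\mid S]-\epsilon\,\E[(L-1)H\mid S].
\]
By \eqref{eq:defect} and the Cauchy--Schwarz inequality, $\|b\|_1\le C\epsilon/n$.

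\textbf{Step 4} (exceptional clusters). If $b=0$ almost surely, take $Q=Q_0$. Otherwise, draw an array from $Q_0$ and declare each cluster of dimension~1 exceptional, independently, with probability $\pi=\|b\|_1/(1+\|b\|_1)$. Replace each cell of an exceptional cluster by an independent draw in which $S$ has density $|b|/\|b\|_1$ relative to its law under $P$, $D=0$ and $Y=g_1(X)-\operatorname{sign}b(S)$. The resulting law $Q$ satisfies (SE), (D), $|D|\le1$ and $|U_1|\le2$. For every bounded $w$,
\[
\E_Q[U_1w(S)]=(1-\pi)\,\E[bw]-\frac{\pi}{\|b\|_1}\,\E[bw]=0 .
\]
Hence $(Q,\theta_1,g_1)\in\calP$.

\textbf{Step 5} (distance). The $\chi^2$ divergence between the laws of the sampled latent variables under $Q_0$ and $P$ is
\[
\prod_k\bigl(1+\epsilon^2\|\bar\phi_k\|_2^2\bigr)^{N_k}-1\le e^{\epsilon^2}-1 .
\]
An exceptional cluster is sampled with probability at most $n\pi\le C\epsilon$. The observed arrays under $P$ and $Q$ are therefore within $C\epsilon$ in total variation. Take $\epsilon=c\gamma$ with $c$ small. An honest set satisfies $P(\theta\in\calC)\ge1-\alpha$ and $P(\theta_1\in\calC)\ge1-\alpha-\gamma$, which gives the last claim. \qed

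\subsubsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
\textbf{Step 1} (coverage). Fix any triple in $\calP$. We have
\[
\|\hat\Pi U\|_N^2=\sup_{h\in\calG}\E_N[2Uh-h^2].
\]
By Lemma~1 of \citet{CC26}, the cells can be partitioned into groups of size $n$ within which no two cells share a label. Each group is an i.i.d.\ sample. The supremum above is at most the average of the corresponding suprema over the groups. Within a group, the supremum is $1/n$ times the squared length of a projection, of rank at most $p$, of the vector of errors. Given the values of $S$ in that group, these errors are independent and centred, with variances at most $4$. Hence $\E\|\hat\Pi U\|_N^2\le4p/n$. By Markov's inequality, $\|\hat\Pi U\|_N\le a$ with probability at least $1-\alpha/2$, and Lemma~\ref{lem:CS}(i) gives honesty.

\textbf{Step 2} (part (i)). Let $\bm h$ be the vector of an orthonormal basis of $\calG$ under $P$. By \eqref{eq:regular}, $|\bm h|^2\le\Lambda^2p$. By Lemma~\ref{lem:moments}(i), the expected squared Frobenius norm of $\E_N[\bm h\bm h^\top]-I$ is at most $\Lambda^2p^2/n$. So $\E_N[\bm h\bm h^\top]\succeq I/2$ with high probability, and on this event $\|\hat\Pi f\|_N^2\le2|\E_N[f\bm h]|^2$. If $\Pi f=0$, the same lemma gives $\E|\E_N[f\bm h]|^2\le\Lambda^2p\|f\|_2^2/n$. We apply this to $U$, $D-\Pi D$ and $w-\Pi w$. Together with Lemma~\ref{lem:moments} and Markov's inequality, it shows that with high probability
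\begin{gather*}
\|\hat\Pi U\|_N\le C\sqrt{p/n},\qquad
\|\hat\Pi w\|_N\le C\|\Pi w\|_2+C\sqrt{p/n},\\
\bigl|\E_N[w(1-\hat\Pi)D]-J(w)\bigr|\le C\sqrt{p/n},\\
|\E_N[wU]|+\hat V(wU)^{1/2}\le C\{s(w)+1/n\}.
\end{gather*}
Use Lemma~\ref{lem:CS}(ii) with $\eta=C\sqrt{p/n}$. Since $|J(w)|\le1$, the hypothesis on $J(w)$ forces $t\le n$, so $\omega(w)\le C$. If the constant in that hypothesis is large enough, the expression in braces in \eqref{eq:length} is at least $|J(w)|/2$. Part (i) follows.

\textbf{Step 3} (part (ii)). Choose $w^*\in\calW$ with
\begin{equation}\label{eq:wstar}
\|w^*\|_\infty=1,\qquad s(w^*)+1/n\le2\delta_N(P)J(w^*),
\end{equation}
and let $\calD=\{w^*,d/\|d\|_\infty\}$. Then $t$ is a constant. If $w^*$ satisfies the hypothesis of (i), then $\diam\calC\le Cp\,\delta_N(P)$ with probability at least $1-\gamma$. Otherwise \eqref{eq:wstar} gives $\delta_N(P)\ge c/\sqrt{pn}$. The second instrument has $J\ge1/(2\Lambda^3)$, so in this case (i) gives $\diam\calC\le C/\sqrt n\le C\sqrt p\,\delta_N(P)$. \qed

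\subsubsection{Proof of Theorem~\ref{thm:adapt}}\label{pf:adapt}
\textbf{Step 1} (coverage). Fix any triple in $\calP$ and condition on the training block. Then $w_0$, $w_1$ and $u=g-\Pi'(Y-\theta D)\in\calG$ are fixed functions. On the testing block put
\[
v=(\hat\Pi-\Pi')(Y-\theta D)=\hat\Pi U+u,
\]
and let $a_0$ be the sum of the last two terms of \eqref{eq:radius}. Apply Theorem~\ref{thm:bern} to $uU/(2\|u\|_\infty)$ and use Lemma~\ref{lem:moments}(iii). With probability at least $1-\alpha/2$, either $a_0=\infty$ or $|\E_N[uU]|\le a_0\|u\|_N$; this is trivial if $u=0$. Since $\|u\|_N^2=\E_N[uv]-\E_N[uU]$, it follows that $\|u\|_N\le\|v\|_N+a_0$. Therefore $\|\hat\Pi U\|_N\le2\|v\|_N+a_0=a(\theta)$, and Lemma~\ref{lem:CS}(i) applies.

From now on we work under $P$ and write $\delta=\delta_N(P)$. The sizes of both blocks are within a factor $3$ of the $N_k$, which affects only constants.

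\textbf{Step 2} (uniform bounds for averages). Let $\mathcal L$ be the span of $\calB$ and all products $wh$ with $w\in\calB$ and $h\in\calG$. Its dimension is at most $2n$. Let $(f_l)$ be an orthonormal basis of $\mathcal L$ and let $R\in\{1,U,D\}$. Assumption~\ref{as:2}(i) gives $|\E[Rf\mid A_k]|\le\Lambda\|f\|_2$ on $\mathcal L$, so $\sum_l\E[Rf_l\mid A_k]^2\le\Lambda^2$. By Lemma~\ref{lem:moments}(i), $\sum_l\Var(\E'[Rf_l])\le C/n$. Hence, with high probability,
\begin{equation}\label{eq:E1}
|(\E'-\E)[Rf]|\le C\|f\|_2/\sqrt n\qquad\text{for all }f\in\mathcal L,\ R\in\{1,U,D\}.
\end{equation}
For $h\in\calG$, taking $f=h^2$ gives $|(\E'-\E)h^2|\le C\sqrt{p/n}\,\|h\|_2^2$. As $p^2\le pq\le n$, the sample and population norms on $\calG$ are within a factor $2$ for $n\ge C$. Now let $f$ be $U$, $D$, or an element of $\calB$ with $\|f\|_\infty\le1$. By \eqref{eq:E1} and \eqref{eq:regular}, $|\E'[(f-\Pi f)h]|\le C\|h\|_2/\sqrt n$ for all $h\in\calG$. Therefore
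\begin{equation}\label{eq:proj}
\|\Pi'f-\Pi f\|_2\le C/\sqrt n .
\end{equation}
All these statements also hold on the testing block. Since $\Pi'w=0$ on $\calB'$, they imply
\begin{equation}\label{eq:J}
\|\Pi w\|_2+|\E'[wD]-J(w)|\le C/\sqrt n\qquad\text{for all }w\in\calB'.
\end{equation}

\textbf{Step 3} (uniform bound for variances). We show that, with high probability,
\begin{equation}\label{eq:E2}
s(w)\le C\hat V'(wU)^{1/2}+C\sqrt{\log n}\,\|w\|_2/n\qquad\text{for all }w\in\calB .
\end{equation}
Let $\bm b$ be the vector of an orthonormal basis of $\calB$, and put $F=U\bm b$ and $F^\circ=\E[F\mid\bm A]$. Then $|F|\le\Lambda\sqrt q$, $|F^\circ|\le\Lambda$ and $\E[FF^\top\mid\bm A]\preceq\Lambda I$. Fix $k$ and let $m=\lfloor N_k/2\rfloor$. Write the average of $F$ over the training cells with $i_k=i$ as $v_i+x_i+y_i$. Here $v_i$ is the value of $\E[F\mid A_k]$ in that cluster, $v_i+x_i$ is the average of $F^\circ$, and $y_i$ is the average of $F-F^\circ$.

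By Lemma~\ref{lem:moments}(ii), $\E|x_i|^2\le C/n$, so $\E\|\sum_ix_ix_i^\top\|_{\rm op}\le Cm/n$. Next, condition on all latent variables except the cell-specific ones. Each $y_i$ is then an average of at least $n/3$ independent centred vectors of length at most $2\Lambda\sqrt q$, and the $y_i$ are independent. Their conditional second-moment matrices are at most $(C/n)I$. The bounded differences inequality and a union bound give $\E\max_i|y_i|^2\le Cq\log m/n$, also conditionally. By Lemma~\ref{lem:matrix}(i) and $q\log^2n\le n$,
\[
\E\Bigl\|\sum_iy_iy_i^\top\Bigr\|_{\rm op}\le\frac{C(m+q\log n\log m)}{n}\le\frac{Cm}{n}.
\]
Finally, the $v_i$ are i.i.d.\ with $|v_i|\le\Lambda$. Put $\Sigma=\E[v_iv_i^\top]$ and $\nu=32\Lambda^2\log n/m$. The matrices
\[
m^{-1}(\Sigma+\nu I)^{-1/2}(v_iv_i^\top+\nu I)(\Sigma+\nu I)^{-1/2}
\]
have expectations that sum to $I$, and norms at most $1/(16\log n)$ for $n\ge C$. By Lemma~\ref{lem:matrix}(ii), $\Sigma\preceq(2/m)\sum_iv_iv_i^\top+\nu I$ with probability at least $1-1/n$. Combining the three bounds, with high probability, every $w=\bm b^\top\beta$ satisfies
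\[
\frac{\|T_kw\|_2^2}{m}=\frac{\beta^\top\Sigma\beta}{m}
\le\frac{C}{m^2}\sum_i\bigl\{\beta^\top(v_i+x_i+y_i)\bigr\}^2+\frac{C\log n}{n^2}|\beta|^2 .
\]
Summing over $k$ gives \eqref{eq:E2}.

\textbf{Step 4} (the learned instruments). For $w\in\calW$ with $\|w\|_\infty=1$, let $\bar w=\Pi_\calB w$ and $\check w=\bar w-\Pi'\bar w$. Since $\Pi\bar w=0$, \eqref{eq:proj} and \eqref{eq:regular} give $\|\Pi'\bar w\|_2\le C/\sqrt n$ and $\|\check w\|_\infty\le C_1$ for a constant $C_1$. Thus $\check w/C_1\in\calB'$. By \eqref{eq:J} and Assumption~\ref{as:2}(iii),
\begin{equation}\label{eq:compare}
\E'[\check wD]\ge J(w)-C/\sqrt n .
\end{equation}
Taking $w=d/\|d\|_\infty$ shows that $\E'[w_0D]\ge c$ and $J(w_0)\ge c$. By \eqref{eq:E1}, $|\tilde\theta-\theta|=|\E'[w_0U]|/\E'[w_0D]\le C/\sqrt n$. With \eqref{eq:proj}, this gives $\E'(\tilde U-U)^2\le C/n$. By Lemma~\ref{lem:moments}(iii),
\begin{equation}\label{eq:plug}
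\bigl|\hat V'(w\tilde U)^{1/2}-\hat V'(wU)^{1/2}\bigr|\le C\|w\|_\infty/n\qquad\text{for all }w .
\end{equation}

Suppose that $\delta\le c_0/\sqrt n$, where $c_0$ is a small constant on which the other constants in this step do not depend. Take $w^*$ as in \eqref{eq:wstar}. Then $J(w^*)\ge1/(2c_0\sqrt n)$, so \eqref{eq:compare} gives $\E'[\check w^*D]\ge J(w^*)/2$. Assumption~\ref{as:2}(iii) gives $s(\bar w^*)\le s(w^*)+C/n$. By \eqref{eq:plug} and Lemma~\ref{lem:moments}(ii)--(iii), with high probability,
\[
\hat V'(\check w^*\tilde U)^{1/2}\le\hat V'(\bar w^*U)^{1/2}+C/n\le C\{s(w^*)+1/n\}.
\]
So the criterion that defines $w_1$ is at least $c/\delta$ at $\check w^*/C_1$, and hence
\[
\hat V'(w_1\tilde U)^{1/2}+1/n\le C\delta\,\E'[w_1D].
\]
In particular $\E'[w_1D]\ge c/(c_0\sqrt n)$. For small $c_0$, \eqref{eq:J} then gives $J(w_1)\ge\E'[w_1D]/2$. With \eqref{eq:E2} and \eqref{eq:plug}, we conclude that
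\begin{equation}\label{eq:w1}
J(w_1)\ge\frac{c}{c_0\sqrt n},\qquad\frac{s(w_1)+1/n}{J(w_1)}\le C\sqrt{\log n}\;\delta .
\end{equation}

\textbf{Step 5} (length). On the testing block,
\[
(\hat\Pi-\Pi')(Y-\vartheta D)=(\hat\Pi-\Pi')\{U-(\vartheta-\theta)D\},
\]
and the supremum in \eqref{eq:radius} is at most $C\sqrt p$. By Step~2, the hypotheses of Lemma~\ref{lem:CS}(ii) hold with $\eta=C/\sqrt n$. For $j=0,1$, Step~2 also gives
\[
\omega(w_j)\le C/\sqrt n,\qquad\bigl|\E_N[w_j(1-\hat\Pi)D]-J(w_j)\bigr|\le C/\sqrt n .
\]
Conditionally on the training block, Lemma~\ref{lem:moments} gives $|\E_N[w_jU]|+\hat V(w_jU)^{1/2}\le C\{s(w_j)+1/n\}$ with high probability. Hence there is a constant $C_2$ such that
\[
\diam\calC^*\le C\{s(w_j)+1/n\}/J(w_j)\qquad\text{whenever }J(w_j)\ge C_2/\sqrt n .
\]
Fix $c_0$ so small that \eqref{eq:w1} implies $J(w_1)\ge C_2/\sqrt n$. If $\delta\le c_0/\sqrt n$, use $j=1$. Otherwise $j=0$ gives $\diam\calC^*\le C/\sqrt n\le C\delta/c_0$. \qed

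\subsubsection{Proof of Theorem~\ref{thm:probit}}\label{pf:probit}
Relabel so that $N_1=n$, and let $\zeta$ be the instrument shock of a generic cell in dimension~1. Let $\Phi$ be the standard normal distribution function and $\varphi_v$ the $N(0,v)$ density. We have $d=\Phi(bZ)-1/2$ with $b^2=r/(1-r)$. Define $Gw=\E[w(Z)\mid\zeta]$ and $G^*\psi=\E[\psi(\zeta)\mid Z]$.

\textbf{Step 1} (reduction). A bounded odd function $w$ of $Z$ belongs to $\calW$. By independence, $\|T_kw\|_2=\sigma_k\|Gw\|_2$, so
\begin{equation}\label{eq:primal}
\delta_N(P)\le C\,\frac{\|Gw\|_2/\sqrt n+\|w\|_\infty/n}{|J(w)|}.
\end{equation}
In the other direction, given $\psi$, let $\phi=\sigma_1^{-2}\E[U\mid A_1]\psi(\zeta)$. Then $\E[U\phi\mid S]=G^*\psi$ and $\|\phi\|_2=\|\psi\|_2/\sigma_1$. Every $w\in\calW$ satisfies $J(w)=\E[\phi\,T_1w]+\E[w(d-G^*\psi)]$. Therefore
\begin{equation}\label{eq:dual}
1/\delta_N(P)\le C\sqrt n\,\|\psi\|_2+n\|d-G^*\psi\|_1 .
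\end{equation}

If $r\le\rho$, let $V'$ be an independent standard normal variable and put $I=(\sqrt r/\rho)\zeta+\sqrt{1-r/\rho}\,V'$. Then $I$ is standard normal and has correlation $\sqrt r$ with $Z$. The bounded function $\psi(\zeta)=P(I>0\mid\zeta)-1/2$ thus satisfies $G^*\psi=d$. By \eqref{eq:dual} and \eqref{eq:range}, $\neff\asymp n$. In Steps~2--4 we assume $r>\rho$.

\textbf{Step 2} (diagonalising $G$). Let $h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$ be the Hermite functions, an orthonormal basis of $L_2(\R)$. We use the classical facts
\begin{gather*}
h_j'=\sqrt{j/2}\,h_{j-1}-\sqrt{(j+1)/2}\,h_{j+1},\qquad h_j''=(x^2-2j-1)h_j,\\
\int x^2h_j^2\,\mathrm dx=j+\tfrac12,\qquad|h_j|\le1,\qquad h_{2l}(0)^2=\pi^{-1/2}4^{-l}\binom{2l}{l},
\end{gather*}
and Mehler's formula: for $0<\tau<1$,
\[
\sum_j\tau^jh_j(x)h_j(y)=\frac1{\sqrt{\pi(1-\tau^2)}}\exp\Bigl\{-\frac{(1+\tau^2)(x^2+y^2)-4\tau xy}{2(1-\tau^2)}\Bigr\}.
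\]
Put
\[
m=\frac1{\sqrt{1-\rho^2}},\qquad\tilde m=\frac{m(1+\rho)}{2\rho},\qquad
\beta(x)=\frac{1-m(1-x)}{1+m(1-x)},\qquad\tau^2=\beta(\rho).
\]
Then $(1-\tau^2)/(1+\tau^2)=m(1-\rho)$ and $2\tau/(1+\tau^2)=\sqrt{2\rho/(1+\rho)}$. Comparing the coefficients of $z^2$, $y^2$ and $zy$ in the exponents gives, for a constant $c_*>0$,
\[
\varphi_\rho(y)^{1/2}\varphi_{1-\rho}(z-y)=c_*\sum_j\tau^j\,m^{1/4}h_j(\sqrt m\,z)\,\tilde m^{1/4}h_j(\sqrt{\tilde m}\,y).
\]
The functions $e_j(z)=m^{1/4}h_j(\sqrt m\,z)$ form an orthonormal basis for Lebesgue measure. The functions $\psi_j(y)=\tilde m^{1/4}h_j(\sqrt{\tilde m}\,y)/\varphi_\rho(y)^{1/2}$ are orthonormal for the law of $\zeta$. The last display shows that
\begin{equation}\label{eq:svd}
Ge_j=c_*\tau^j\psi_j,\qquad\varphi_1\,G^*\psi_j=c_*\tau^je_j .
\end{equation}

\textbf{Step 3} (coefficients of the first stage). Let $d_j=J(e_j)$, so that $\varphi_1d=\sum_jd_je_j$ in $L_2(\R)$. The even coefficients vanish. For the odd ones, write
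\[
\varphi_1(z)d(z)=\frac1{2\pi}\int_0^bz\,e^{-(1+u^2)z^2/2}\,\mathrm du .
\]
The generating function $\sum_jH_j(x)y^j/j!=e^{2xy-y^2}$ gives, for $\kappa>0$,
\[
\int xe^{-\kappa x^2/2}h_{2l+1}(x)\,\mathrm dx
=\frac{2\pi^{1/4}}{(\kappa+1)^{3/2}}\,\frac{\sqrt{(2l+1)!}}{2^l\,l!}\,(-1)^l\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^l .
\]
The ratio involving factorials is asymptotic to a multiple of $l^{1/4}$. We use the formula with $\kappa=(1+u^2)/m$. As $u$ goes from $0$ to $b$, $(\kappa-1)/(\kappa+1)$ increases from $\beta(0)=-\beta(\rho)^2$ to $\beta(r)$, and its derivative at $b$ is positive. Since $\beta(\rho)^2<\beta(\rho)<\beta(r)<1$, its absolute value is maximised only at $u=b$. Laplace's method at this endpoint gives, for some $c>0$,
\begin{equation}\label{eq:coef}
d_{2l+1}\sim c\,(-1)^l\,l^{-3/4}\beta(r)^l\qquad(l\to\infty).
\end{equation}

\textbf{Step 4} (matching bounds). Let $L$ be the least integer with $\beta(\rho)^L\le n^{-1/2}(\log n)^{-1/4}$. Then $L\asymp\log n$ and $\beta(\rho)^L\asymp n^{-1/2}L^{-1/4}$.

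In \eqref{eq:dual} take $\psi=\sum_{j\le2L+1}d_j\psi_j/(c_*\tau^j)$. By \eqref{eq:coef} and $\beta(r)>\beta(\rho)$,
\[
\|\psi\|_2\le CL^{-3/4}\{\beta(r)/\beta(\rho)\}^L\le C\sqrt n\,L^{-1/2}\beta(r)^L .
\]
The Cauchy--Schwarz inequality with weight $j+1+x^2$ gives $\int|h_j|\le C(j+1)^{1/4}$. So, by \eqref{eq:svd},
\[
\|d-G^*\psi\|_1\le\sum_{j>2L+1}|d_j|\int|e_j|\le CL^{-1/2}\beta(r)^L .
\]
Hence $1/\delta_N(P)\le CnL^{-1/2}\beta(r)^L$.

In \eqref{eq:primal} take the odd function $w(z)=h_j'(\sqrt m\,z)$ with $j=2L+2$. The function $\mathcal E=(h_j')^2+(2j+1-x^2)h_j^2$ has derivative $-2xh_j^2$, so it is largest at $0$. At a maximiser of $|h_j'|$ we have $h_j''=0$, and hence $(h_j')^2=\mathcal E$ there. Thus
\[
\|w\|_\infty^2\le\mathcal E(0)=(2j+1)h_j(0)^2\le CL^{1/2}.
\]
The formula for $h_j'$ and \eqref{eq:svd} give $\|Gw\|_2\le CL^{1/2}\beta(\rho)^L\le CL^{1/4}/\sqrt n$. For large $L$, the coefficients $d_{2L+1}$ and $d_{2L+3}$ have opposite signs by \eqref{eq:coef}, so $|J(w)|\ge cL^{-1/4}\beta(r)^L$. Hence $1/\delta_N(P)\ge cnL^{-1/2}\beta(r)^L$.

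For $x\in[\rho,1)$ we have $\log\beta(x)=-2\artanh(m(1-x))$, so $\beta(r)=\beta(\rho)^\lambda$. Therefore
\[
\neff\asymp n^2L^{-1}\beta(\rho)^{2\lambda L}\asymp n^{2-\lambda}(\log n)^{-1-\lambda/2}.
\]

\textbf{Step 5} (one list for all designs). Let $\calD$ consist of the odd functions $z\mapsto h_j'(vz)/\|h_j'\|_\infty$ with even $j\le n$ and $v\in[1,2]\cap n^{-2}\mathbb Z$. Then $t\asymp\log n$. If $r\le\rho$, apply Theorem~\ref{thm:upper}(i) with $j=0$ and $v=1$, for which $J\ne0$. If $r>\rho$, round $\sqrt m\in[1,2]$ to the grid in the instrument of Step~4. Since $|h_j''(x)|\le2j+1+x^2$, this changes the instrument by $O(n^{-2}\log n)$ in $L_2(P)$, and it leaves the supremum norm unchanged. All bounds of Step~4 therefore persist. After normalisation, $|J|\ge cL^{-1/2}\beta(r)^L$, which is of larger order than $\sqrt{\log n/n}$ because $\lambda<1$. Theorem~\ref{thm:upper}(i) gives the claim. \qed

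\subsubsection{Proof of Theorem~\ref{thm:bern}}\label{pf:bern}
We use the notation introduced before Lemma~\ref{lem:moments}. The variables $x_{k,i}=f_{k,i}/N_k$ are independent, centred and bounded by $1/n$. Let $H=\sum x_{k,i}$, $\hat\sigma^2=\sum x_{k,i}^2$ and $\sigma^2=\E\hat\sigma^2$. By Bernstein's inequality, $|H|\le\sqrt{2t}\,\sigma+2t/(3n)$ with probability at least $1-2e^{-t}$. We have $\sum\E x_{k,i}^4\le\sigma^2/n^2$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Chernoff's method then gives $\hat\sigma^2\ge\sigma^2-\sqrt{2t}\,\sigma/n$ with probability at least $1-e^{-t}$. This implies $\sigma\le\hat\sigma+\sqrt{2t}/n$. On both events,
\begin{equation}\label{eq:hajek}
|H|\le\sqrt{2t}\,\hat\sigma+3t/n .
\end{equation}

If $Y_1,\dots,Y_m$ are independent and centred conditionally on a $\sigma$-field, then symmetrisation and the inequalities of Khintchine and Minkowski give
\[
\Bigl\|\frac1m\sum_iY_i\Bigr\|_t\le2\sqrt{t/m}\,\max_i\|Y_i\|_t .
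\]
We have $|\pi_{\bm e}f|\le2^K$. If $\bm e$ has at least two non-zero entries, apply the display in two of its dimensions in turn. This gives $\|\E_N\pi_{\bm e}f\|_t\le4\cdot2^Kt/n$, and hence
\[
\|\E_Nf-H\|_t\le4\cdot4^Kt/n .
\]
The difference $\bar f_{k,i}-f_{k,i}$ is the sum over $\bm e\notin\{\bm0,\bm e_k\}$ of the averages of $\pi_{\bm e}f$ over that cluster. Each such $\bm e$ has a non-zero entry other than the $k$-th, so one application gives $\|\bar f_{k,i}-f_{k,i}\|_t\le2\cdot4^K\sqrt{t/n}$. Put $\Delta^2=\sum_kN_k^{-2}\sum_i(\bar f_{k,i}-f_{k,i})^2$. Then
\[
\hat\sigma\le\hat V(f)^{1/2}+\Delta,\qquad\|\Delta\|_t\le2\sqrt K\,4^K\sqrt t/n .
\]
A random variable exceeds $e$ times its $L_t$ norm with probability at most $e^{-t}$. Apply this to $|\E_Nf-H|$ and $\Delta$, and combine with \eqref{eq:hajek}. The result follows because $3+4e\,4^K+2\sqrt2\,e\sqrt K\,4^K\le c_K$. \qed

\subsection{Auxiliary Lemmas}

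We use the Hoeffding-type decomposition of \citet{CKS23}. Let $f$ be a square-integrable function of the latent variables of a cell. Let $P_{\bm e}f$ be its conditional expectation given those indexed by $\bm e'\le\bm e$, with $P_{\bm0}f=\E f$. Put $\pi_{\bm e}f=\sum_{\bm e'\le\bm e}(-1)^{|\bm e|-|\bm e'|}P_{\bm e'}f$, where $|\bm e|$ counts the non-zero entries. Then $f=\sum_{\bm e}\pi_{\bm e}f$. Suppose the $l$-th entry of $\bm e$ is $1$, and condition on all latent variables whose $l$-th label is zero. Then $\pi_{\bm e}f$ is centred, because its terms cancel in pairs, and its values in different clusters of dimension $l$ are independent. Write $f_k=\E[f\mid A_k]$, and $f_{k,i}$ for its value in cluster $i$ of dimension $k$.

\begin{lemma}[Second moments]\label{lem:moments}
Let $v(f)=\sum_k\Var(f_k)/N_k$.
\begin{enumerate}[(i)]
\item $v(f)\le\Var(\E_Nf)\le\min\{\|f\|_2^2/n,\ v(f)+\|f\|_2^2/n^2\}$.
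\item $\E(\bar f_{k,i}-f_{k,i})^2\le\|f\|_2^2/n$. If $\E f=0$, then $\E\hat V(f)\le v(f)+K\|f\|_2^2/n^2$.
\item $\hat V^{1/2}$ is a seminorm on arrays of numbers, and $\hat V(f)\le K\|f\|_N^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the centring property, the values of the components $\pi_{\bm e}f$ at distinct indices $\bm i\odot\bm e$ are orthogonal. Hence $\|f\|_2^2=\sum_{\bm e}\|\pi_{\bm e}f\|_2^2$ and
\[
\Var(\E_Nf)=\sum_{\bm e\ne\bm0}\frac{\|\pi_{\bm e}f\|_2^2}{\prod_{l:e_l=1}N_l},\qquad
\E(\bar f_{k,i}-f_{k,i})^2=\sum_{\bm e\notin\{\bm0,\bm e_k\}}\frac{\|\pi_{\bm e}f\|_2^2}{\prod_{l\ne k:e_l=1}N_l}.
\]
Also, $\bar f_{k,i}-f_{k,i}$ is orthogonal to $f_{k,i}$. This gives (i) and (ii). Part (iii) follows from the definition of $\hat V$ and Jensen's inequality within each cluster.
\end{proof}

\begin{lemma}[Coverage and length]\label{lem:CS}
Let $(Q,\theta,g)\in\calP$.
\begin{enumerate}[(i)]
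\item If $Q(\|\hat\Pi U\|_N\le a(\theta))\ge1-\alpha/2$, then $Q(\theta\in\calC(\calD,a))\ge1-\alpha$.
\item Suppose $\|\hat\Pi U\|_N\le\eta$ and $a(\vartheta)\le\eta(1+|\vartheta-\theta|)$ for all $\vartheta$. Then every $\vartheta\in\calC(\calD,a)$ and $w\in\calD$ satisfy
\begin{multline}\label{eq:length}
|\vartheta-\theta|\Bigl\{\bigl|\E_N[w(1-\hat\Pi)D]\bigr|-\sqrt{2Kt/n}-\eta\,\omega(w)\Bigr\}\\
\le|\E_N[wU]|+\sqrt{2t\,\hat V(wU)}+2c_Kt/n+2\eta\,\omega(w).
\end{multline}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\hat U_\theta=U-\hat\Pi U$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments}(iii) give
\begin{align*}
\bigl|\E_N[w\hat U_\theta]-\E_N[wU]\bigr|&\le\|\hat\Pi w\|_N\|\hat\Pi U\|_N,\\
\bigl|\hat V(w\hat U_\theta)^{1/2}-\hat V(wU)^{1/2}\bigr|&\le\sqrt{K/n}\,\|\hat\Pi U\|_N .
\end{align*}
The inequality of Theorem~\ref{thm:bern} holds for all the functions $wU/2$, $w\in\calD$, with probability at least $1-5Me^{-t}=1-\alpha/2$. If also $\|\hat\Pi U\|_N\le a(\theta)$, the two bounds above give \eqref{eq:CS} at $\theta$. This proves (i). For (ii), substitute $\hat U_\vartheta=\hat U_\theta-(\vartheta-\theta)(1-\hat\Pi)D$ in \eqref{eq:CS}. Then use the same two bounds and $\hat V(w(1-\hat\Pi)D)\le K/n$.
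\end{proof}

In the last lemma, part (i) is from \citet[Theorem~5.1]{Tropp16} and part (ii) is the matrix Chernoff bound of \citet[Theorem~1.1]{Tropp12}.

\begin{lemma}[Sums of random matrices]\label{lem:matrix}
Let $M_1,\dots,M_m$ be independent positive semi-definite $q\times q$ random matrices.
\begin{enumerate}[(i)]
\item For a universal constant $C$,
\[
\E\Bigl\|\sum_iM_i\Bigr\|_{\rm op}\le2\Bigl\|\sum_i\E M_i\Bigr\|_{\rm op}+C\log(2q)\,\E\max_i\|M_i\|_{\rm op}.
\]
\item If $\sum_i\E M_i=I$ and $\|M_i\|_{\rm op}\le R$, then $\sum_iM_i\succeq I/2$ with probability at least $1-qe^{-1/(8R)}$.
\end{enumerate}
\end{lemma}

\end{document}
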